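# Hott Items for Users Who Never Return

Claude

*Autonomous unpublished manuscript*

## Abstract

The hott items assumption of online matrix completion restricts only the item embeddings. We ask whether it still helps when there is no fixed matrix to complete. In each of $T$ rounds, an adaptive adversary brings $M$ new users. Each receives one slate of $S$ out of $N\le MT$ items, rates it, and leaves. Regret is measured against each user's own best item. With $r\ge2$ hott items, $S<r$ forces linear regret, and we prove two results for larger slates.

1) With noisy ratings and any fixed $S\ge r$, the minimax regret is $\widetilde\Theta\big((N/M)^{1/4}T^{3/4}+1\big)$. The upper bound is polynomial in $r$ and needs no gap, conditioning or distributional assumption on the users.

2) With exact ratings, $r+1$ is the least slate size that allows bounded regret. With $r+1$ slots, all but $\mathrm{poly}(r)(N\log N+M)$ users of an infinite stream receive their best item, with high probability. With $r$ slots, the regret is at least of order $(N/M)^{2/3}T^{1/3}$.

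## 1 Introduction

Collaborative filtering uses the ratings of some users to serve others. Baby and Pal [6] study an online version under the *hott items* (separability) assumption: every item embedding lies in the convex hull of zero and $r$ special item embeddings. In their second setting, which follows [8], each user is shown $r$ items per round and is credited with the best of them. Their algorithm DeterminantElim finds the hott items by estimating determinants from repeated ratings by a fixed population.

The assumption itself does not mention that population. The slate of hott items is optimal for every possible user, including users who have not yet appeared. This suggests a question which, to our knowledge, has not been studied.

> *Can we serve users who are seen only once and are chosen adversarially? How many slots does it take?*

Existing methods do not settle this. The optimal algorithms for clustered users [9, 10] learn a recommendation for each returning user. Online greedy methods [12, 14] allow new users, but with $r$ slots they guarantee only a $1-1/e$ fraction of the optimal reward. Exp3 [4] over all slates pays a factor $N^{r/2}$. It also needs an unbiased observation of the slate's reward, which the maximum of noisy ratings does not provide.

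**Techniques and Contributions:**

- For noisy ratings, Algorithm GuestSlot attains the minimax rate, up to logarithms and powers of $r$, with only $r$ slots (Theorem 1). It collects approximately linear functions of the item embeddings, which remain valid however the users change.
- For exact ratings, Algorithm SpareSlot uses $r+1$ slots and has regret independent of the horizon (Theorem 2).
- We prove the lower bounds stated in the abstract, using only i.i.d. users (Theorem 3). We also show that it is not enough for all best items to lie in a set of size $r$ (Proposition 4).

**Technical Challenges:** Locating an item in the latent space requires showing it alongside reference items. These compete for slots with the items that serve the user. Nor can we explore first and then commit, because the adversary may withhold a direction of the latent space until exploration stops.

Separability resolves the conflict. If the evidence says that all $r$ slots are needed, then the current slate is already close to the hott items, and rare exploration suffices. Otherwise a slot can be freed at little cost. If a needed reference item cannot be accommodated, that failure itself isolates one hott item.

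## 2 Problem Formulation and Results

### 2.1 Formulation

**Notations:** We write $[m]=\{1,\dots,m\}$, $\mathcal S_d=\{x\in\mathbb R^d:x\ge0,\ \|x\|_1\le1\}$ and $n=MT$. The standard basis vectors are $e_a$. The letters $c,C$ denote positive absolute constants unless they are introduced as coefficient vectors. A tilde hides logarithms of $M,N,T$.

**Assumption 1 (Hott items).** There is an unknown set $\mathcal A$ of $r\ge2$ items such that every item embedding lies in the convex hull of zero and the embeddings of $\mathcal A$.

**Assumption 2 (Non-negative rewards).** Expected ratings are inner products of user and item embeddings, and lie in $[0,1]$.

Both hold in Setting 2 of [6]. In the analysis we label the hott items $1,\dots,r$. Each item $j$ then has a vector $w_j\in\mathcal S_r$, with $w_a=e_a$ for $a\in\mathcal A$. User $s$ is described by $\theta_s\in[0,1]^r$, their expected ratings of the hott items. Their expected rating of $j$ is $\langle\theta_s,w_j\rangle$.

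In each round the adversary, knowing all earlier rounds, chooses $M$ vectors $\theta_s$. The algorithm knows only $M,N,T,r$ and the earlier ratings. It draws a slate $J_s$ of $S$ items for each user, padding smaller sets arbitrarily, and observes
$$Y_{sj}=\langle\theta_s,w_j\rangle+E_{sj},\qquad j\in J_s .$$
We use the simplified regret of [6]:
$$\mathsf{Reg}=\frac1M\sum_{s=1}^{n}\ell_s(J_s),\qquad \ell_s(J)=\max_{a}\theta_{sa}-\max_{j\in J}\langle\theta_s,w_j\rangle .$$

**Setting 1 (Noisy ratings):** The $E_{sj}$ are i.i.d., centered and sub-Gaussian with variance proxy at most $1$. Their variance $v$ is also known.

**Setting 2 (Exact ratings):** All $E_{sj}$ are zero.

### 2.2 Main Results

All proofs are in Appendix B.

**Theorem 1.** *In Setting 1 with $S=r$, GuestSlot satisfies, with $L=\ln(2N^2n^2)$,*
$$\mathbb E\,\mathsf{Reg}\le C\Big(r^5L^{5/4}(N/M)^{1/4}T^{3/4}+r^3L\Big).$$

**Theorem 2.** *In Setting 2 with $S=r+1$, fix $\delta\in(0,1)$. With probability at least $1-\delta$, SpareSlot gives a best item to all but*
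$$C\big(r^4N(r+\ln(N/\delta))+r^2M\big)$$
*users, even over infinitely many rounds.*

**Theorem 3.** *Let $8\max(r,S)\le N\le MT$. In each case below, every algorithm has an instance with i.i.d. users on which $\mathbb E\,\mathsf{Reg}$ is at least the stated quantity.*

*(a) Exact ratings and $S<r$: $(1-S/r)T$.*

*(b) Exact ratings and any $S$: $c\,(1+N/(SM))$.*

*(c) Standard Gaussian noise and any $S$: $c\,(N/(SM))^{1/4}T^{3/4}$.*

*(d) Exact ratings and $S=r$: $c\,r^{-2}(N/M)^{2/3}T^{1/3}$.*

Lower bounds for exact ratings persist under noise, since an algorithm can add noise itself. Thus (b) and (c) match Theorem 1 for fixed $S\ge r$. Part (d) shows that Theorem 2 needs its spare slot.

The next result shows what is lost if we keep only the ordinal consequence of Assumption 1.

**Proposition 4.** *Suppose we assume only that some set of $r$ items contains a best item of every user. Then for $S\ge r$, even with exact ratings and i.i.d. users, the minimax regret is at least*
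$$2^{-S-1}\min\Big\{T,\ \Big\lfloor \tbinom Nr\big/\big(2M\tbinom Sr\big)\Big\rfloor\Big\}.$$

For fixed $r$ and $S$, learning then takes order $N^r$ users, compared with $\widetilde O(N)$ under Assumption 1.

**Remark 1.** The adversary may repeat the same users, so Theorem 1 also covers Setting 2 of [6] when the noise variance is known. The guarantee there is $\widetilde O\big(NM^{-1/r}/(c_{\rm avg}c_{\max}\Delta_{\det})+1\big)$, with three instance-dependent parameters in the denominator. It is better for a fixed instance as $T\to\infty$, but is informative only when $T\gg NM^{-1/r}$. Ours has no such parameters and is informative once $T\gg1+N/M$, up to logarithms.

**Remark 2.** Some knowledge of the noise is necessary. In the instance for Theorem 3(c), replacing ratings by Bernoulli clicks makes all items indistinguishable, and the regret becomes linear.

## 3 Algorithm GuestSlot and Analysis of $\mathsf{Reg}$ (Theorem 1)

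**An example where determinants are uninformative:** Take $r=4$, and let the users be the cyclic shifts of $(1,\frac12,0,\frac12)$. Each hott item is the favorite of one user type, so all four slots can be needed. Yet every user satisfies $\theta_1+\theta_3=\theta_2+\theta_4$, so every $4\times4$ determinant of expected ratings vanishes. We therefore work with distances to convex hulls.

**Features and radii:** The algorithm keeps a set $\mathcal C$ of active items and a list of *features* $f_i:\mathcal C\to\mathbb R$. A feature is *valid* if there is $g_i\in\mathbb R^r$ with
$$|f_i(j)-\langle g_i,w_j\rangle|\le1\qquad\text{for all }j\in\mathcal C .$$
The *radius* of $J\subseteq\mathcal C$ is
$$\mathrm{rad}(J)=\max_{j\in\mathcal C}\ \min_{\lambda\in\mathcal S_{|J|}}\ \max_i\Big|f_i(j)-\sum_{b\in J}\lambda_bf_i(b)\Big|,$$
and is zero when the list is empty. Define
$$H=3+\min_{|J|\le r-1}\mathrm{rad}(J),\qquad \mathrm{pr}(b)=\min_{|J|\le r-1,\ b\in J}\mathrm{rad}(J).$$
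Thus $H$ measures how badly the last slot is needed. We call $\mathrm{pr}(b)$ the *price* of $b$, and a minimizer $J^b$ its *host*. A host contains $b$ and leaves one slot for a guest.

**Parameters:** Put $K=\lceil10r\log_2(2r)\rceil$ and $\gamma_0=C_0\sqrt{KLN/n}$, where $C_0$ is a large absolute constant. Time is divided into epochs, and epochs into stages.

**Algorithm 1 (GuestSlot).** Begin with $\mathcal C=[N]$ and no features.

1. **New epoch.** Compute $H$, the hosts, and a set $J^0$ of least radius among sets of at most $r$ active items. If $H\gamma_0>1$, recommend $J^0$ from now on. Otherwise set
$$\gamma=H\gamma_0,\qquad \xi=9K\gamma,\qquad \Phi=10rH,\qquad \tau=9\Phi\xi .$$
Call $b$ *cheap* if $\mathrm{pr}(b)\le4\Phi H$. Initialize the set of *anchors* as $B=\{b_1\}$, where $b_1$ has least price.
2. **New stage.** Treat users independently. With probability $1-H^{-2}$, show $J^0$. Otherwise draw $(b,j)$ uniformly from $B\times[N]$ and show $J^b\cup\{j\}$. After every round, compute the estimates below and run steps 3 and 4. The stage continues until a test fires.
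3. **Radius test.** Let $\mathrm{rad}_+$ be the radius after adding the candidate features $j\mapsto\widehat G_{bj}/\gamma$, for $b\in B$. If
$$\mathrm{rad}_+(J)+2>6r(\mathrm{rad}(J)+2)$$
for some $J\in\{J^0\}\cup\{J^b:b\in B\}$, add these features to the list and go to step 1.
4. **Residual test.** Let $\hat q_{\max}=\max_{j\in\mathcal C}\hat q(j)$. If $\hat q_{\max}\ge\tau$, do one of the following.
   - (a) If a cheap item $j$ has $\hat q(j)\ge\hat q_{\max}/4$, add one such item to $B$ and go to step 2.
   - (b) Otherwise let $\mathcal C_0=\{j\in\mathcal C:\mathrm{pr}(j)\le2H\}$ and $\mathcal C_1=\{j\in\mathcal C:\hat q(j)\ge\hat q_{\max}-2\xi\}$. Replace $\mathcal C$ by $\mathcal C_0\cup\mathcal C_1$, add the feature $\Phi\mathbf 1_{\mathcal C_1}$, and go to step 1.

**Estimates:** All sums run over the users so far in the current stage. Each pair $(b,j)$ is drawn with probability $\omega=1/(H^2|B|N)$. Set
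$$\widehat G_{bj}=\frac1{n\omega}\sum_{s\text{ drew }(b,j)}\big(Y_{sb}Y_{sj}-v\mathbf 1\{b=j\}\big)\qquad(b\in B),$$
$$\widehat G_{jj}=\frac1{n\omega}\sum_{s\text{ drew }(b_1,j)}\big(Y_{sj}^2-v\big)\qquad(j\notin B).$$
These estimate the inner products of item vectors under $G=\frac1n\sum_s\theta_s\theta_s^{\top}$. Write $\|z\|_G^2=z^\top Gz$. The part of $z$ that the anchors do not explain is measured by
$$q(z)=\min_{\|c\|_2\le2}\Big\|z-\sum_{b\in B}c_bw_b\Big\|_G^2 .$$
We estimate $q(w_j)$ by
$$\hat q(j)=\min_{\|c\|_2\le2}\Big(\widehat G_{jj}-2\sum_bc_b\widehat G_{bj}+\sum_{b,b'}c_bc_{b'}\widehat G_{bb'}\Big).$$

**Regret Analysis:** Exploring at rate $H^{-2}$ makes the estimates $H$ times less accurate. In return, the hull of $J^0$ is within $O(1/H)$ of every $e_a$, and the two factors cancel. Hosts can be much worse than $J^0$, but they are shown rarely enough. So each stage contributes $\mathrm{poly}(r)\,T\sqrt{\gamma_0}+1$ to the regret. Two volume arguments bound the number of stages per epoch by $K$ and the number of epochs by $O(rL)$.

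## 4 Algorithm SpareSlot and Guarantees for Exact Ratings (Theorem 2)

All rating vectors lie in the unknown space $\mathcal R=\{(\langle\theta,w_j\rangle)_{j\in[N]}:\theta\in\mathbb R^r\}$. The algorithm grows a subspace $\mathcal Q\subseteq\mathcal R$ and serves every user whose rating vector lies in $\mathcal Q$ perfectly. Put
$$m_0=\big\lceil N\big(2r+8\ln((r+1)^2N/\delta)\big)\big\rceil,\qquad m=rm_0 .$$

**Algorithm 2 (SpareSlot).** Begin with $\mathcal Q=\{0\}$.

1. **New epoch.** Take a basis of $\mathcal Q$ as the list of features on $[N]$. Delete items one at a time to obtain an inclusion-minimal set $J$ of radius zero. Set $B=J$.
2. **New stage.** Show each user $s$ the slate $B\cup\{j_s\}$, with $j_s$ independent and uniform on $[N]$. After every round, run steps 3 and 4 on the users of this stage.
3. For every $j$, find $c_j$ such that $Y_{sj}=\sum_{b\in B}c_{jb}Y_{sb}$ whenever $j_s=j$. If this is impossible for some $j$, add one such $j$ to $B$ and go to step 2.
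4. Form the predicted rows $\hat y_s=(\sum_bc_{jb}Y_{sb})_{j\in[N]}$. Remove a maximal linearly independent family from the remaining rows, $m+1$ times in succession. Let $\mathcal L$ be the span of the last family, which may be empty. If $\mathcal L\not\subseteq\mathcal Q$, replace $\mathcal Q$ by $\mathcal Q+\mathcal L$ and go to step 1.

One might expect to need $r$ slots to serve the user and $r$ more for reference items. Separability lets them share, because the vectors of $J$ are linearly independent (Lemma 7). Hence $|B|\le r$ on the event analyzed below. Outside that event, oversized slates may be truncated.

The entries of a predicted row are learned from different users and need not be consistent with one another. Step 4 keeps only directions that have $m+1$ disjoint sets of witnesses.

## 5 Conclusion and Future Works

Hott items can be exploited without returning users or a user distribution. Under noise, $r$ slots attain the minimax rate. With exact ratings, one further slot turns polynomial regret into bounded regret.

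Three matters remain open. For exact ratings and $S=r$, our bounds place the exponent of $T$ between $1/3$ and $3/4$. We have not optimized the powers of $r$. Finally, SpareSlot needs only linear algebra and linear programming, whereas GuestSlot, like DeterminantElim, enumerates $N^{O(r)}$ slates.

## A Other Related Work

Finding hott items through distances to convex hulls goes back to separable matrix factorization [2]. The fact that second moments inherit separability is central to topic modelling [3]. One-sided matrix completion [7, 15] also learns the item side from a few entries per row. These works are offline, so observing one item does not displace another. Meta-learning with few optimal arms [5] allows adversarial tasks, but interacts with each task many times.

Lemma 3 uses the standard determinant-doubling argument, as in [1]. The repeated removal of bases in Algorithm 2 is the linear analogue of forest peeling [11]. The parity instance in Proposition 4 follows the idea of hiding a set behind higher-order dependence, used in [13].

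## B Proofs

### B.1 Proof of Theorem 1

Let $\mathrm{hull}(J)=\mathrm{conv}(\{0\}\cup\{w_b:b\in J\})$. Given valid features, define the seminorm $|z|=\max_i|\langle g_i,z\rangle|$, and put
$$\mathrm{rad}^*(J)=\max_{x\in\mathcal S_r}\ \min_{y\in\mathrm{hull}(J)}|x-y|,\qquad h_a=\mathrm{rad}^*(\mathcal A\setminus\{a\}).$$
By convexity the maximum is attained at a basis vector. In particular, $h_a$ is the distance from $e_a$ to $\mathrm{hull}(\mathcal A\setminus\{a\})$. A subscript $+$ refers to the enlarged list of features.

**Lemma 1 (Geometry).** *Suppose $\mathcal A\subseteq\mathcal C$ and all features are valid.*

*(a) $\mathrm{rad}(J)$ and $\mathrm{rad}^*(J)$ differ by at most $2$.*

*(b) Some $a\in\mathcal A$ has $h_a\le2H-2$.*

*(c) For all $a\in\mathcal A$ and $x\in\mathcal S_r$, we have $\|e_a-x\|_1\le(4|e_a-x|+20)/H$.*

*(d) If $j\in J$ and $w_{ja}=\alpha>0$, then $J'=(J\setminus\{j\})\cup\{a\}$ has $\mathrm{rad}^*(J')\le\mathrm{rad}^*(J)/\alpha$.*

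*Proof.* (a) Since $\mathcal A\subseteq\mathcal C$, the maximum defining $\mathrm{rad}^*$ may be taken over $\{w_j:j\in\mathcal C\}$. Replacing each $\langle g_i,w_j\rangle$ by $f_i(j)$ changes the objective by at most $1+\|\lambda\|_1\le2$.

For (b) and (c), note that every $x\in\mathcal S_r$ satisfies $e_a-x=(1-x_a)(e_a-x')$ for some $x'\in\mathrm{hull}(\mathcal A\setminus\{a\})$. Therefore
$$|e_a-x|\ge(1-x_a)h_a,\qquad \|e_a-x\|_1\le2(1-x_a).\tag{1}$$

(b) By (a), some $J$ with $|J|\le r-1$ has $\mathrm{rad}^*(J)\le H-1$. For each $a$, choose $Q_a\in\mathrm{hull}(J)$ with $|e_a-Q_a|\le H-1$. The $r\times r$ matrix with rows $Q_a$ is singular, so it is not strictly diagonally dominant. Its rows lie in $\mathcal S_r$, so some $Q_{aa}\le1/2$. Now apply (1).

(c) By (a), every $h_a\ge H-5$. If $H\ge10$, then $h_a\ge H/2$ and (1) gives the claim. If $H<10$, the right side exceeds $2$.

(d) Let $\rho=\mathrm{rad}^*(J)$. Write $w_j=\alpha e_a+(1-\alpha)x$ with $x\in\mathcal S_r$. Then write $x=\sum_{b\in J}\nu_bw_b+z$ with $\nu\in\mathcal S_{|J|}$ and $|z|\le\rho$. With $\mu=1-(1-\alpha)\nu_j\ge\alpha$, we get
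$$\mu w_j=\alpha e_a+(1-\alpha)\sum_{b\ne j}\nu_bw_b+(1-\alpha)z .$$
The coefficients of $e_a$ and the $w_b$ on the right sum to at most $\mu$. So $w_j$, and hence all of $\mathrm{hull}(J)$, is within $(1-\alpha)\rho/\alpha$ of $\mathrm{hull}(J')$. Adding $\rho$ gives $\rho/\alpha$. ∎

**Lemma 2 (Concentration).** *With probability at least $1-1/n$, the following holds throughout every stage with $|B|\le K$. Each estimate $\widehat G_{ij}$ is within $\gamma$ of $w_i^\top Gw_j$. Consequently, the candidate features are valid, and $\hat q(j)$ is within $\xi$ of $q(w_j)$.*

*Proof.* Condition on the start of a stage and fix an estimate. It has the form $\frac1{n\omega}\sum_sI_sX_s$. Given the past and $\theta_s$, the indicator $I_s$ is Bernoulli$(\omega)$. The variable $X_s$ is independent of it, has mean $x_s=\langle\theta_s,w_i\rangle\langle\theta_s,w_j\rangle$, and has bounded sub-exponential norm. So for $|\lambda|\le c$,
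$$\mathbb E\big[e^{\lambda I_sX_s}\mid\text{past},\theta_s\big]\le1+\omega(\lambda x_s+C\lambda^2)\le e^{\omega\lambda x_s+C\omega\lambda^2}.$$
We have $\sqrt{L/(n\omega)}\le\gamma/C_0\le1$. Apply the maximal inequality for non-negative supermartingales with $\lambda=\pm c\sqrt{L/(n\omega)}$. Except with probability $2e^{-L}$, the error is at all times at most $(c^{-1}+Cc)\sqrt{L/(n\omega)}$. This is at most $\gamma$ for large $C_0$. Take a union bound over at most $T$ stages and $N^2$ estimates.

The candidate features are then valid with $g=Gw_b/\gamma$. The objectives defining $\hat q(j)$ and $q(w_j)$ differ by at most $\gamma(1+2\sqrt K)^2\le\xi$. ∎

We work on this event. Lemmas 3 and 4 show by induction that $|B|<K$, that $\mathcal A\subseteq\mathcal C$, and that all features are valid.

The function $q$ is convex with $q(0)=0$. Hence $q_{\max}=\max_{j\in\mathcal C}q(w_j)$ is attained at a hott item, and it is within $\xi$ of $\hat q_{\max}$. Also $\Phi\ge60$, so $\tau\ge540\xi$. Finally, combining the minimizers for $e_1,\dots,e_r$ linearly shows that every $z\in\mathbb R^r$ can be written as
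$$z=\sum_{b\in B}c_bw_b+z',\qquad\|c\|_2\le2\|z\|_1,\qquad\|z'\|_G\le\|z\|_1\sqrt{q_{\max}}.\tag{2}$$

**Lemma 3 (Few anchors).** *We always have $|B|<K$.*

*Proof.* Suppose step 4(a) adds $j$. Then $q(w_j)\ge\hat q_{\max}/4-\xi>q_{\max}/16$. Let $V=\frac1{16r}I+\sum_{b\in B}w_bw_b^\top$. We claim that $w_j^\top V^{-1}w_j>1$.

Suppose not, and put $x=V^{-1}w_j$, $u=x/(16r)$ and $c'_b=\langle w_b,x\rangle$. Then
$$w_j=u+\sum_bc'_bw_b,\qquad 16r\|u\|_2^2+\|c'\|_2^2=x^\top Vx\le1 .$$
Thus $\|u\|_1\le1/4$. Applying (2) to $u$ represents $w_j$ with coefficients of norm at most $3/2$ and a remainder of $G$-norm at most $\sqrt{q_{\max}}/4$. This gives $q(w_j)\le q_{\max}/16$, a contradiction.

Each addition therefore at least doubles $\det V$. With $k$ anchors, bounding the determinant through the trace gives
$$2^{k-1}\le\det(16rV)\le(1+16k)^r .$$
This fails at $k=K$, because $1+16K\le(2r)^8$. ∎

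Let $\mathcal D=\{z:\|z\|_1\le1,\ |z|\le1\}$.

**Lemma 4 (Progress).** *When an epoch ends, all hott items remain active and the new features are valid. Moreover, some $z\in\mathcal D$ has $|z|_+>4r$.*

*Proof.* Suppose first that the radius test fires for $J$. Validity follows from Lemma 2. Put $\rho=\mathrm{rad}(J)+2\ge2$. By Lemma 1(a),
$$\mathrm{rad}^*(J)\le\rho,\qquad\mathrm{rad}^*_+(J)>6r\rho-4\ge4r\rho .$$
Choose $e_a$ attaining $\mathrm{rad}^*_+(J)$, and $x\in\mathrm{hull}(J)$ with $|e_a-x|\le\rho$. Then $z=(e_a-x)/\rho$ has the required properties.

Now suppose step 4(b) is executed, and take $a$ from Lemma 1(b). Since $\mathrm{rad}(\mathcal A\setminus\{a\})\le2H$, every other hott item $l$ lies in $\mathcal C_0$ and is cheap. As step 4(a) did not apply,
$$q(e_l)\le\hat q_{\max}/4+\xi\le q_{\max}/2 .$$
Hence $q(e_a)=q_{\max}$, and so $a\in\mathcal C_1$. All hott items thus survive. No item of $\mathcal C_1$ is cheap, so $\mathcal C_0\cap\mathcal C_1=\emptyset$ and $\mathrm{pr}(a)>4\Phi H$.

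For $j\in\mathcal C_1$, convexity gives
$$q_{\max}-4\xi\le q(w_j)\le w_{ja}q_{\max}+(1-w_{ja})q_{\max}/2 .$$
It follows that $1-w_{ja}\le8\xi/(\tau-\xi)\le1/\Phi$.

For $j\in\mathcal C_0$ with $w_{ja}>0$, apply Lemma 1(a) and (d) to the host of $j$:
$$4\Phi H<\mathrm{pr}(a)\le\frac{2H+2}{w_{ja}}+2\le\frac{4H}{w_{ja}} .$$
It follows that $w_{ja}<1/\Phi$. So $\Phi\mathbf 1_{\mathcal C_1}$ is valid on $\mathcal C_0\cup\mathcal C_1$, with $g=\Phi e_a$.

Finally, choose $x\in\mathrm{hull}(\mathcal A\setminus\{a\})$ with $|e_a-x|=h_a$. Then $z=(e_a-x)/(2H)$ lies in $\mathcal D$, and $|z|_+\ge\Phi/(2H)=5r$. ∎

**Lemma 5 (Few epochs).** *There are $O(rL)$ epochs.*

*Proof.* Take $z$ from Lemma 4. The two sets $(1-\frac1{4r})\mathcal D_+\pm\frac z{4r}$ lie in $\mathcal D$ by convexity. They are disjoint because $|z|_+>4r$. Hence
$$\mathrm{vol}\,\mathcal D\ge2\Big(1-\frac1{4r}\Big)^r\mathrm{vol}\,\mathcal D_+\ge\frac32\,\mathrm{vol}\,\mathcal D_+ .$$
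Features are added only when $H\gamma_0\le1$, and each has $\|g\|_\infty\le10r/\gamma_0$. So $\mathcal D$, which starts as the unit $\ell_1$ ball, always contains the $\ell_1$ ball of radius $\min\{1,\gamma_0/(10r)\}$. The logarithm of the volume ratio is $O(rL)$. ∎

Define
$$\bar\ell_s=(1-H^{-2})\,\ell_s(J^0)+\frac{H^{-2}}{|B|}\sum_{b\in B}\ell_s(J^b),$$
with $\bar\ell_s=\ell_s(J^0)$ once the algorithm has committed in step 1. The vector $\theta_s$ is fixed before the slate is drawn, and a guest cannot increase regret. Therefore $M\,\mathbb E\,\mathsf{Reg}\le\mathbb E\sum_s\bar\ell_s$.

**Lemma 6 (Cost of a stage).** *Over any stage, $\sum_s\bar\ell_s\le M+Cnr^2\sqrt{K\gamma_0}$.*

*Proof.* The last round contributes at most $M$. For the remaining users, take $G$ and the candidate features at the end of the preceding round, when neither test fired. Then $q_{\max}\le2\tau$ and $|w_b^\top Gz|\le\gamma|z|_+$ for $b\in B$.

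Take the $G$-inner product of (2) with $z$, and use $z'^\top Gz\le\frac12\|z'\|_G^2+\frac12\|z\|_G^2$. This gives
$$\|z\|_G^2\le4\sqrt K\,\gamma\,\|z\|_1|z|_++2\tau\|z\|_1^2 .\tag{3}$$
Recall that $\gamma=H\gamma_0$ and $\tau=810\,rKH^2\gamma_0$.

Let $J$ be $J^0$ or the host of an anchor. Since the radius test did not fire, for each $a$ there is $x^a\in\mathrm{hull}(J)$ such that $z_a=e_a-x^a$ satisfies
$$|z_a|\le|z_a|_+\le6r(\mathrm{rad}(J)+2).$$
Expected ratings are non-negative, so a user with best item $a$ has $\ell_s(J)\le\langle\theta_s,z_a\rangle$. Grouping users by best item and applying Cauchy–Schwarz gives
$$\sum_s\ell_s(J)\le n\sqrt r\,\max_a\|z_a\|_G .\tag{4}$$

For $J^0$, we have $\mathrm{rad}(J^0)\le\mathrm{rad}(\mathcal A)\le2$. So $|z_a|_+\le24r$, and Lemma 1(c) gives $\|z_a\|_1\le106r/H$. By (3), $\|z_a\|_G^2\le Cr^3K\gamma_0$.

For a host, we have $\mathrm{rad}(J^b)\le40rH^2$, since anchors are cheap. Also $\|z_a\|_1\le2$. By (3), $\|z_a\|_G^2\le Cr^2KH^3\gamma_0$.

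Substitute these bounds into (4). The factor $H^{3/2}$ for hosts is absorbed by their weight $H^{-2}$. ∎

*Proof of Theorem 1.* If the algorithm commits, then $\mathrm{rad}^*(J^0)\le4$ and $H>1/\gamma_0$. By Lemma 1(c), every later user has
$$\ell_s(J^0)\le\min\{1,36\gamma_0\}\le6\sqrt{\gamma_0}.$$
Before that, there are $O(rKL)$ stages by Lemmas 3 and 5. The failure event of Lemma 2 contributes at most $T/n\le1$. By Lemma 6,
$$\mathbb E\,\mathsf{Reg}\le CrKL\big(1+Tr^2\sqrt{K\gamma_0}\big).$$
Substitute $\gamma_0$ and use $K^{7/4}=O(r^2)$. ∎

### B.2 Proof of Theorem 2

**Lemma 7.** *Suppose $\mathcal Q\subseteq\mathcal R$, and let $J$ be chosen in step 1. Then the vectors $w_b$, $b\in J$, are linearly independent. Every user whose rating vector lies in $\mathcal Q$ has zero regret on any slate containing $J$.*

*Proof.* Let $F(j)$ be the vector of features of item $j$. As $\mathcal Q\subseteq\mathcal R$, we have $F(j)=\sum_aw_{ja}F(a)$. As $J$ has radius zero, $F(a)=\sum_{b\in J}\Lambda_{ab}F(b)$ for a matrix $\Lambda$ with rows in $\mathcal S_{|J|}$.

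Let $W_J$ have rows $w_b$, and put $P=W_J\Lambda$. The rows of $P$ lie in $\mathcal S_{|J|}$, and $F(b)=\sum_{b'}P_{bb'}F(b')$. If $P_{bb}<1$, then $F(b)$ lies in the convex hull of zero and the other $F(b')$. This contradicts minimality. So $P=I$, and $W_J$ has independent rows.

If a rating vector $y$ lies in $\mathcal Q$, each $y_j$ is a convex combination of $0$ and the $y_b$, $b\in J$. Since $y\ge0$, the second claim follows. ∎

*Proof of Theorem 2.* Within a stage, order the users by round and then by index. Let $\Theta_j$ be the span of the vectors $\theta_s$ so far with $j_s=j$. Call a user *new for $j$* if their vector lies outside $\Theta_j$ just before their turn.

Given the past, such a user draws $j$ with probability $1/N$. This can happen at most $r$ times, since each time $\dim\Theta_j$ increases. So the probability that $m_0$ users are new for $j$ is at most
$$\Pr\big(\mathrm{Bin}(m_0,1/N)\le r\big)\le e^{-m_0/(8N)}\le\frac{\delta}{(r+1)^2N}.$$
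With probability at least $1-\delta$, this occurs for no item in any of the first $(r+1)^2$ stages. We work on that event and within those stages.

At any time, each $\Theta_j$ misses at most $m_0$ users of the stage. An intersection of subspaces of $\mathbb R^r$ equals the intersection of at most $r$ of them. So $\bigcap_j\Theta_j$ misses at most $m$ users. In step 4, the vector $w_j-\sum_bc_{jb}w_b$ is orthogonal to $\Theta_j$. Hence all but $m$ of the predicted rows are exactly correct.

One of the $m+1$ removed families therefore contains only correct rows. The spans of successive families decrease, so $\mathcal L\subseteq\mathcal R$. By induction, $\mathcal Q\subseteq\mathcal R$.

An item added in step 3 lies outside the span of the current anchors, since otherwise its equations would be solvable. With Lemma 7, this gives $|B|\le r$ and at most $r+1$ stages per epoch. Each new epoch increases $\dim\mathcal Q$, so there are at most $r+1$ epochs. Thus there are at most $(r+1)^2$ stages in all.

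Whenever a round ends without ending the stage, we have $\mathcal L\subseteq\mathcal Q$. The predicted rows span at most $|B|\le r$ dimensions, so the first $m$ families contain at most $rm$ rows. Every other predicted row lies in $\mathcal L$. Hence all but $(r+1)m$ users of the stage have their true rating vector in $\mathcal Q$, and receive a best item by Lemma 7.

Allowing $M$ further users for the last round of each stage, at most $(r+1)^2\big((r+1)m+M\big)$ users miss a best item. ∎

### B.3 Proof of Theorem 3

**(a)** Set $w_j=0$ for the non-hott items, and draw $\theta_s$ uniformly from $e_1,\dots,e_r$. Any slate misses the user's only positively rated item with probability at least $1-S/r$.

**(b)** Use the same vectors, assigned to the items by a uniformly random permutation, and let every $\theta_s=e_1$. All ratings are zero until the item with vector $e_1$ is shown. So a given slate in round $t$ contains it with probability at most $((t-1)M+1)S/N$. This is at most $1/2$ during the first $\lfloor N/(4SM)\rfloor+1\le T$ rounds.

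**(c)** Let a hidden item $j^\star$ have vector $e_1$. Give the other items vectors among $e_2,\dots,e_r$, using each at least once. Let
$$\theta_s=\tfrac12\mathbf 1\pm\epsilon e_1,\qquad\epsilon=\tfrac12\big(N/(Sn)\big)^{1/4},$$
with independent uniform signs. A slate without $j^\star$ has expected regret $\epsilon/2$.

Let $P_0$ be the law of the transcript when all expected ratings equal $1/2$. Choose $j^\star$ to be shown at most $Sn/N$ times in expectation under $P_0$. With $Z$ standard normal, one observation of $j^\star$ contributes Kullback–Leibler divergence
$$\epsilon^2/2-\mathbb E\ln\cosh(\epsilon Z)\le\epsilon^4/4,$$
by $\ln\cosh x\ge x^2/2-x^4/12$. The divergence from $P_0$ to the true law is thus at most $1/64$. By Pinsker's inequality, their total variation distance is at most $1/8$.

So $j^\star$ appears in at most $n(S/N+1/8)\le n/4$ slates in expectation. Hence $\mathbb E\,\mathsf{Reg}\ge3\epsilon T/8$.

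**(d)** Give the first $r-1$ items the vectors $e_1,\dots,e_{r-1}$. Call the other $N'=N-r+1\ge\max(8,N/2)$ items *candidates*. Put
$$\epsilon=\tfrac18(N'/n)^{1/3},\qquad p=4\epsilon\in[1/n,\,1/2].$$
A hidden candidate $j^\star$ has vector $e_r$, and the other candidates have $e^{-\epsilon}e_r$.

With probability $1-p$, a user is uniform on $e_1,\dots,e_{r-1}$. Otherwise the user is *rare* and has $\theta=e^{-Z}e_r$, where $Z$ has density $z^2e^{-z}/2$ on $(0,\infty)$. We have $\mathbb Ee^{-Z}=1/8$ and $\mathbb EZ^{-1}=\mathbb EZ^{-2}=1/2$. Using $\ln(1+x)\ge x-x^2/2$,
$$\mathrm{KL}(Z+\epsilon\,\|\,Z)=\epsilon-2\,\mathbb E\ln(1+\epsilon/Z)\le\epsilon^2/2 .\tag{5}$$

Let $P_0$ be the law when every candidate has vector $e^{-\epsilon}e_r$. This is also a legal instance, because the factor $e^{-\epsilon}$ can be moved to the users.

Call a slate a *comparison* if it contains at least two candidates. It then omits one of the first $r-1$ items, and has expected regret at least $1/(2r)$. If the expected number of comparisons under $P_0$ is at least $N'/(64rp)$, then on that instance
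$$M\,\mathbb E\,\mathsf{Reg}\ge\frac{N'^{2/3}n^{1/3}}{64r^2},$$
and we are done.

Otherwise, Markov's inequality over the candidates gives a choice of $j^\star$ with two properties under $P_0$. In expectation, it appears in at most $1/(32p)$ comparisons, and it is the only candidate in at most $2n/N'$ slates.

Let $P_1$ be the true law for this $j^\star$. Let $P'$ generate ratings as $P_0$ does on comparisons, and as $P_1$ does on other slates. By (5),
$$\mathrm{KL}(P_0\|P')\le pn\epsilon^2/N'=1/128,$$
so $\mathrm{TV}(P_0,P')\le1/16$.

The laws $P'$ and $P_1$ can be coupled to agree until a rare user is shown a comparison containing $j^\star$. That event has probability at most $1/32$ under $P_0$, and hence at most $3/32$ under $P'$. Therefore $\mathrm{TV}(P_0,P_1)\le5/32$.

Under $P_1$, the expected number of slates containing $j^\star$ is consequently at most
$$\frac{2n}{N'}+\frac1{32p}+\frac{5n}{32}<\frac n2 .$$
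Every other slate has expected regret at least $p(1-e^{-\epsilon})/8\ge p\epsilon/16$. Thus
$$M\,\mathbb E\,\mathsf{Reg}\ge\frac{np\epsilon}{32}=\frac{N'^{2/3}n^{1/3}}{512}.$$
Dividing by $M$ gives (d). ∎

### B.4 Proof of Proposition 4

Draw an $r$-set $\mathcal A$ uniformly at random. Draw each user's ratings uniformly from $\{0,1\}^N$, conditioned on having odd sum over $\mathcal A$. Then $\mathcal A$ contains an item rated $1$ by that user.

On a slate that does not contain all of $\mathcal A$, the ratings are independent uniform bits. Its expected regret is therefore $2^{-S}$.

Couple the algorithm with a run that is always fed independent uniform bits. The slates of that run are independent of $\mathcal A$, and the two runs agree until a slate contains $\mathcal A$. By a union bound, this happens within $t$ rounds with probability at most $tM\binom Sr/\binom Nr$. Take the largest $t\le T$ for which this bound is at most $1/2$. Each of the first $t$ rounds then contributes at least $2^{-S-1}$ to $\mathbb E\,\mathsf{Reg}$. ∎
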